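\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Partial-Monotone Adaptive Submodular Maximization via Pascal's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In adaptive submodular maximization, items are chosen one at a time, and each choice reveals information that can guide the next. Tang and Yuan proved that, under a cardinality constraint $k$, the adaptive random greedy policy has approximation ratio $m(1-1/\eu)+(1-m)/\eu$, where $m\in[0,1]$ is the adaptive monotonicity ratio of the utility function. We give a short, self-contained proof of their theorem. A single inequality describes a round of the policy, and it has the form of Pascal's rule. The ratio can therefore be read off from $k$ tosses of a coin of bias $1/k$: no heads is worth $0$, one head is worth $1$, and two or more heads are worth $m$. This replaces both inductive calculations of the original proof and explains why the ratio is linear in $m$.
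\end{abstract}

\section{Introduction}
Suppose that we may choose $k$ items from a ground set, and that every item has a random state which is revealed only when the item is chosen. For example, the items may be sites for sensors, and the state of a site may tell whether a sensor works there. A policy chooses each item in the light of the states seen so far, and it is judged by its expected utility. Adaptive submodularity \cite{golovin2011adaptive} is the condition of diminishing returns under which greedy policies do well in this model.

For adaptive monotone utilities, the greedy policy has ratio $1-1/\eu$ \cite{golovin2011adaptive}. The adaptive random greedy policy has the same ratio in that case \cite{gotovos2015non}, and ratio $1/\eu$ without monotonicity \cite{tang2021beyond}. Tang and Yuan \cite{tang2022partial} joined these two results. Their main theorem (Theorem 1 therein) gives the ratio $m(1-1/\eu)+(1-m)/\eu$ when the adaptive monotonicity ratio is $m$.

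Their proof, the only one we know, has two stages. The first derives a recurrence for the value of the optimal solution merged with the greedy one, and verifies a closed-form bound by induction. The second inserts this bound into another recurrence, which rests on a lemma of \cite{gotovos2015non}, and verifies a longer closed form by another induction. We prove the same theorem, for the same policy and under the same hypotheses, in one stage. There are two simplifications.
\begin{enumerate}
\item The gain of the greedy solution and the harm it does to the optimal one are treated as consecutive cases of one inequality, with one derivation.
\item That inequality is Pascal's rule for the number $N$ of heads in $k$ tosses of a coin of bias $1/k$. It gives the ratio
\[m\Pr[N\geq 1]+(1-m)\Pr[N=1]\]
directly. No intermediate bound is needed, and no closed form has to be guessed or checked.
\end{enumerate}
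The proof invokes no outside result. Table \ref{tab:proofs} compares it with the closest analyses. The knapsack bound of \cite{tang2022partial} is a separate result about a different policy, and we do not treat it.

\begin{table}[t]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Source & Setting & Bound on merged solution & Final step\\
\hline
\cite{buchbinder2014} & non-adaptive, $m=0$ & sampling lemma & induction on a closed form\\
\cite{mualem2022using} & non-adaptive, all $m$ & Lov\'asz extension & induction on a closed form\\
\cite{tang2021beyond} & adaptive, $m=0$ & separate induction & induction on a closed form\\
\cite{tang2022partial} & adaptive, all $m$ & separate induction & induction on a closed form\\
\hline
this paper & adaptive, all $m$ & no separate bound & Pascal's rule\\
\hline
\end{tabular}
\caption{Analyses of random greedy under a cardinality constraint}
\label{tab:proofs}
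\end{center}
\end{table}

\emph{Additional related work.} Random greedy is due to Buchbinder et al.\ \cite{buchbinder2014}, and its adaptive version to Gotovos et al.\ \cite{gotovos2015non}. The monotonicity ratio of a set function was defined by Iyer \cite{iyer2015submodular} and by Mualem and Feldman \cite{mualem2022using}, who proved the non-adaptive form of the theorem. The ingredients of our proof are known. Lemma \ref{lem:sum} is a form of the standard bound on the gain of a policy \cite{golovin2011adaptive,gotovos2015non}. The case $j=0$ of inequality (\ref{eq:pascal}) is the greedy step of \cite{buchbinder2014,gotovos2015non}, and the case $j=1$ appears in \cite{tang2021beyond} for $m=0$ and in \cite{tang2022partial} for all $m$. What is new, to our knowledge, is to combine them into one Pascal inequality and to conclude by tossing coins. The concluding chain is a hybrid, or potential function, argument; see Du \cite{du2022} for potential functions in continuous submodular maximization. Kulik et al.\ \cite{kulik2026} handle monotone and non-monotone set functions with a single algorithm driven by a Poisson process. Their random clock is part of the algorithm, whereas our coins appear only in the analysis.

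\section{Preliminaries}

\subsection{Items, States and Policies}
We use the model of \cite{tang2022partial}. Let $E$ be a set of $n$ items and $O$ a set of states. The states of the items form a random map $\Phi:E\rightarrow O$ with a known distribution $p(\phi)=\Pr[\Phi=\phi]$; they need not be independent. A \emph{partial realization} $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$ of $E$, and $\Phi\sim\psi$ is the event that $\Phi$ agrees with $\psi$ there. We consider only those $\psi$ for which this event has positive probability. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$.

A \emph{policy} selects items one at a time and sees the state of each. All of its decisions, including when to stop, are determined by its observations so far and by a random seed independent of $\Phi$. Selecting an item a second time has no effect. The policy $\pi@\pi'$ executes $\pi$ and then executes $\pi'$ as though nothing had been observed.

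Given a utility function $f:2^E\times O^E\rightarrow\mathbb{R}_{\geq0}$ and a random set $X$ of items, put
\[F(X)=\Ex[f(X,\Phi)],\]
where the expectation is over $\Phi$ and all seeds. The value of a policy $\pi$ is $f_{avg}(\pi)=F(X)$, where $X$ is the set that $\pi$ selects.

\subsection{Problem Formulation}
Fix an integer $k\geq1$. A policy is \emph{feasible} if it selects at most $k$ items with probability one. Let $\pi^{opt}$ be a feasible policy of largest value, and let $\OPT=f_{avg}(\pi^{opt})$.

\subsection{Additional Notations}
\begin{definition}
The gain of an item $e$ at a partial realization $\psi$ is
\[\Delta(e\mid\psi)=\Ex[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi].\]
\end{definition}
For a random set $X$, we write $\Delta(e\mid X)$ for the random variable obtained by evaluating $\Delta(e\mid\cdot)$ at the restriction of $\Phi$ to $X$. It is zero when $e\in X$.

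\begin{definition}[\cite{golovin2011adaptive}]
The function $f$ is \emph{adaptive submodular} if $\Delta(e\mid\psi')\leq\Delta(e\mid\psi)$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.
\end{definition}

\begin{definition}[\cite{tang2022partial}]
\label{def:m}
For $m\in[0,1]$, the function $f$ is \emph{$m$-adaptive monotone} if $f_{avg}(\pi@\pi')\geq m f_{avg}(\pi)$ for all policies $\pi$ and $\pi'$, feasible or not. The largest such $m$ is its \emph{adaptive monotonicity ratio}.
\end{definition}

\section{Cardinality Constraint}
The Adaptive Random Greedy Policy $\pi^{arg}$ is shown in Algorithm \ref{alg:arg}. It works on the set $E'$ obtained from $E$ by adding $2k-1$ dummy items, which have a fixed state and are ignored by $f$. Dummies always have gain zero, and they affect neither $\OPT$ nor the two properties just defined. Ties may be broken arbitrarily.

\begin{algorithm}[htbp]
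\caption{Adaptive Random Greedy Policy $\pi^{arg}$ \cite{gotovos2015non}}
\label{alg:arg}
\begin{algorithmic}[1]
\STATE $A_0\leftarrow\emptyset$
\FOR{$r=1,\dots,k$}
\STATE let $M_r$ consist of $k$ items of $E'$ with the largest gains $\Delta(e\mid A_{r-1})$
\STATE draw $e_r$ uniformly from $M_r$, select it, and observe its state
\STATE $A_r\leftarrow A_{r-1}\cup\{e_r\}$
\ENDFOR
\RETURN $A_k\cap E$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Tang and Yuan \cite{tang2022partial}]
\label{thm:main}
Let $f$ be adaptive submodular and $m$-adaptive monotone. Then $\pi^{arg}$ makes $O(nk)$ queries to an oracle for $\Delta$, and
\[f_{avg}(\pi^{arg})\geq\bigl(m(1-1/\eu)+(1-m)/\eu\bigr)\,\OPT.\]
\end{theorem}

\emph{Proof:} Each of the $k$ rounds queries at most $n$ gains. For the ratio, we use adaptive submodularity only through the following fact.

\begin{lemma}
\label{lem:sum}
If a policy selects a set $X$ in a first phase and a set $Y$ in a second phase, then
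\[F(X\cup Y)-F(X)\leq\Ex\sum_{e\in Y}\Delta(e\mid X),\]
with equality if $Y$ is always a single item.
\end{lemma}
\emph{Proof:} Fix the seed. For $e\notin\mathrm{dom}(\psi)$, consider the event that the policy selects $e$ in its second phase, having observed exactly $\psi$. The policy acts only on what it has seen, so this event is either empty or equal to $\{\Phi\sim\psi\}$. Conditioned on it, the selection therefore changes $f$ by $\Delta(e\mid\psi)$ in expectation. Summing over all pairs $(e,\psi)$ and averaging over the seed gives
\[F(X\cup Y)-F(X)=\Ex\sum_{e\in Y\setminus X}\Delta(e\mid X_e),\]
where $X_e\supseteq X$ is the set held just before $e$ is first selected. By adaptive submodularity, $\Delta(e\mid X_e)\leq\Delta(e\mid X)$. If $Y$ is a single item, then $X_e=X$. $\Box$

\medskip
Run $\pi^{arg}$ and $\pi^{opt}$ on the same $\Phi$ with independent seeds, and let $A^*$ be the set that $\pi^{opt}$ selects. For $0\leq r\leq k$, put
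\[v_r(0)=F(A_r),\qquad v_r(1)=F(A_r\cup A^*),\qquad v_r(j)=m\,\OPT\quad(j\geq2).\]
We claim that these numbers obey Pascal's rule as an inequality:
\begin{equation}
\label{eq:pascal}
v_r(j)\geq\Bigl(1-\frac1k\Bigr)v_{r-1}(j)+\frac1k\,v_{r-1}(j+1)\qquad(1\leq r\leq k,\ j\geq0).
\end{equation}
For $j\geq2$ the two sides are equal. Otherwise, take
\[(X,Y)=(A_{r-1},\,A^*)\ \text{ if }j=0,\qquad (X,Y)=(A_{r-1}\cup A^*,\,M_r)\ \text{ if }j=1.\]
In both cases a policy can select $X$ and then go on to select either $e_r$ or $Y$, so Lemma \ref{lem:sum} applies to both continuations. We obtain
\begin{align*}
k\bigl(v_r(j)-v_{r-1}(j)\bigr)
&\overset{(a)}{=}\Ex\sum_{e\in M_r}\Delta(e\mid X)
\overset{(b)}{\geq}\Ex\sum_{e\in Y}\Delta(e\mid X)\\
&\overset{(c)}{\geq}F(X\cup Y)-F(X)
\overset{(d)}{\geq}v_{r-1}(j+1)-v_{r-1}(j),
\end{align*}
which is (\ref{eq:pascal}). The four steps hold for the following reasons.
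\begin{itemize}
\item[(a)] The left side is $k\,\Ex[\Delta(e_r\mid X)]$ by the equality in Lemma \ref{lem:sum}. Given $\Phi$, $X$ and $M_r$, the item $e_r$ is uniform on $M_r$.
\item[(b)] For $j=1$ this is an identity. For $j=0$ it is the greedy choice of $M_r$, since $A^*$ can be padded with dummies to exactly $k$ items.
\item[(c)] This is Lemma \ref{lem:sum}.
\item[(d)] For $j=0$ this is an identity. For $j=1$ it is Definition \ref{def:m}: the set $X\cup Y$ is selected by $\pi^{opt}@\pi'$, where $\pi'$ runs $r-1$ rounds of $\pi^{arg}$ and then takes all of $M_r$.
\end{itemize}

Now toss $k$ independent coins, each showing heads with probability $1/k$, and let $N_t$ count the heads among the first $t$. The right side of (\ref{eq:pascal}) is the mean of $v_{r-1}$ after one more toss is added to a count of $j$. Hence
\[f_{avg}(\pi^{arg})=v_k(0)\geq\Ex[v_{k-1}(N_1)]\geq\Ex[v_{k-2}(N_2)]\geq\dots\geq\Ex[v_0(N_k)].\]
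Since $v_0(0)\geq0$, $v_0(1)=\OPT$ and $v_0(j)=m\,\OPT$ for $j\geq2$, this gives
\begin{equation}
\label{eq:coins}
f_{avg}(\pi^{arg})\geq\bigl(m\Pr[N_k\geq1]+(1-m)\Pr[N_k=1]\bigr)\,\OPT.
\end{equation}
Finally, $\Pr[N_k\geq1]=1-(1-1/k)^k\geq1-1/\eu$ and $\Pr[N_k=1]=(1-1/k)^{k-1}\geq1/\eu$, where $0^0=1$. $\Box$

\section{Conclusion}
We have derived the theorem of Tang and Yuan from one Pascal inequality. The bound (\ref{eq:coins}) coincides, for every $k$, with the sharper one reached at the end of their proof, and it gives the constants a meaning. As $k$ grows, the chance of at least one head tends to $1-1/\eu$, and the chance of exactly one head tends to $1/\eu$. The monotonicity ratio sets the payoff for two or more heads and has no effect on the coins, which is why the guarantee is linear in $m$.

\end{document}
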